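# The Efficiency Ratio of Greedy Link Scheduling with Two-User Multiple Access and Broadcast Links Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In wireless networks of point-to-point links, the efficiency ratio of greedy maximal scheduling equals the local pooling factor, which is found by solving finitely many linear programs. Sridharan, Koksal and Uysal-Biyikoglu extended greedy scheduling to networks with multiple access and broadcast channels, and introduced multiuser local pooling conditions to characterize the resulting Multiuser Greedy Maximum Weight (MGMW) scheduler. In this paper, we show that for general interference sets no exact characterization of this kind exists. We construct one network with fixed-rate two-user links, and one rational threshold $\gamma_0<1$, for which it is undecidable whether the efficiency ratio of MGMW is at least $\gamma_0$. The input consists only of the rates of three links. On the same network, the efficiency ratio is not a semialgebraic function of the rates, and it has no first-order formula even when exponentials and logarithms are allowed. The results hold for i.i.d. arrivals and every tie-breaking rule.

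## I. INTRODUCTION

The maximum weight scheduler is throughput optimal [2], but it is too complex for most networks. Greedy schedulers are the usual substitute. Their performance is measured by the efficiency ratio, the largest fraction of the capacity region that they are guaranteed to stabilize. For point-to-point links with binary interference, this ratio is known exactly. Dimakis and Walrand [3] introduced local pooling, and Joo, Lin and Shroff [4] proved that the efficiency ratio equals the local pooling factor, which can be computed by linear programming [5]. Similar conditions have since been sought for richer physical layers, such as fading channels [6].

Sridharan, Koksal and Uysal-Biyikoglu [1] pursued this program for networks with Multiple Access Channels (MAC) and Broadcast Channels (BC). They defined the MGMW scheduler and proposed two pooling parameters, $\sigma_M^L$ and $\sigma_M^U$, as lower and upper bounds on its efficiency ratio. They noted that the two need not coincide, which leaves open what the exact condition is.

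We prove that there is no such condition: on a single network topology, the efficiency ratio of MGMW encodes the halting problem. The source of this behavior is that the weight of a multiuser link combines two queues. A short queue can therefore influence a decision that is made at high priority, which is impossible with point-to-point links.

Undecidability of stability is known for constrained random walks [7], multiclass queueing networks [8], the Skorokhod problem [9], piecewise affine maps [10] and Hawkes processes [11]. In these results the arrival rates or drifts are specified by the reduction. The efficiency ratio is instead a worst case over all arrival rates, and a worst case can erase the complexity of the dynamics, as it does in [4]. Our reduction must withstand traffic that starves any part of the simulation or drives it at the wrong rate. The main new ingredient is a system of prices under which every such deviation costs the traffic more than it gains.

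Several building blocks come from earlier work. Piecewise linear simulation of counter machines is used in [9], [10]. Greedy selection is known to evaluate Boolean circuits [12]. Our clock resembles the inhibitory oscillator of [13], and our ballast links extend Example 7 of [1].

Section II gives the model and Section III states the results. Sections IV and V describe the construction. The two main proofs are in the appendices.

## II. SYSTEM MODEL

We use the fixed-rate, single-hop model of [1]. Each edge $e$ has a queue $Q_e$, a capacity $c_e$, a main interference set $X_e$ and a secondary interference set $Y_e$. Edges $e$ and $f$ *conflict* if $f\in X_e\cup Y_e$, and this relation is symmetric. If $f\in Y_e$, the two edges can be used together as a multiuser link, or *pair*, at rates $(c_{ef},c_{fe})$. Their *shares* $\alpha_{ef}=c_{ef}/c_e$ and $\alpha_{fe}=c_{fe}/c_f$ satisfy

$$\alpha_{ef}<1,\qquad \alpha_{fe}<1,\qquad \alpha_{ef}+\alpha_{fe}>1. \tag{1}$$

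A *link* is a single edge or a pair. A *schedule* is a set of disjoint links with no conflict between edges of different links. The capacity region $\Lambda$ consists of the vectors dominated by convex combinations of the rate vectors of schedules. Arrivals are i.i.d. across time slots with mean $\lambda$.

We normalize by the capacities. The *work* at $e$ is $z_e=Q_e/c_e$, its *load* is $\rho_e=\lambda_e/c_e$, and its *speed* is $c_e^2$. A schedule $S$ gives $e$ the service $r_e(S)$, which is $0$, $1$ or a share. The weight of $e$ is $w_e=c_eQ_e=c_e^2z_e$, and the weight of a pair is $\alpha_{ef}w_e+\alpha_{fe}w_f$. Let $V$ denote the largest weight of a link.

In each slot, MGMW repeatedly selects a heaviest remaining link and removes the links that overlap or conflict with it. A schedule is *greedy* if it can be produced in this way under some tie-breaking. We use three immediate properties of a greedy schedule:

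- Every unselected link is removed by a selected link of at least its weight.
- A selected pair weighs at least as much as each of its edges. By (1), both edges of a selected pair of positive weight are nonempty.
- Deleting one selected link leaves a greedy schedule on the edges compatible with that link.

We call MGMW *stable* at $\lambda$ if $Q(t)/t\to0$ almost surely, for every arrival process with mean $\lambda$ and every initial state. The efficiency ratio is

$$\gamma^*=\sup\{\gamma \mid \text{MGMW is stable at every }\lambda\in\gamma\Lambda\}.$$

A *fluid solution* is a Lipschitz function $z(t)\ge0$, together with time fractions $f_S(t)$ that sum to one and are supported on the schedules greedy at $z(t)$. For almost every $t$, it satisfies

$$\dot z_e=\rho_e-\sum_Sf_Sr_e(S)\ \text{ if }z_e>0,\qquad \dot z_e=0\ge\rho_e-\sum_Sf_Sr_e(S)\ \text{ if }z_e=0. \tag{2}$$

By the standard argument [14], [1, App. A], scaled sample paths with bounded initial states and converging arrivals have a subsequence that converges, uniformly on compact sets, to a fluid solution.

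## III. PERFORMANCE CHARACTERIZATION OF MGMW

Let $\mathcal H$ be any recursively enumerable set of positive integers. Sections IV and V construct from $\mathcal H$ an integer $j_0$, a rational $\gamma_0\in(0,1)$, and networks $\mathcal N_j$ with rational rates, for $j\ge j_0$. All these networks have the same edges, interference sets and capacities. They differ only in the rates of three pairs, which are affine functions of $\xi=1/(2^j+1)$.

**Theorem 1.** *Let $j\notin\mathcal H$ and $\lambda\in\gamma\Lambda$ with $\gamma<\gamma_0$. Then every fluid solution of $\mathcal N_j$ reaches zero within a time proportional to its initial size, and stays there. In particular, MGMW is stable at $\lambda$.*

*Proof:* See Appendix A. ∎

**Theorem 2.** *Let $j\in\mathcal H$. Then there are $\gamma<\gamma_0$ and $\lambda\in\gamma\Lambda$ with the following property. For every i.i.d. arrival process with mean $\lambda$, there is an initial state of $\mathcal N_j$ from which $\liminf_t\|Q(t)\|/t>0$ with probability at least $1/2$.*

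*Proof:* See Appendix B. ∎

Thus $\gamma^*(\mathcal N_j)<\gamma_0$ if and only if $j\in\mathcal H$. This gives our main result.

**Theorem 3.** *There are a network topology, with fixed interference sets and capacities, and a rational $\gamma_0\in(0,1)$, such that the following hold for fixed-rate MGMW.*

*(i) No algorithm decides from the rational rates of the pairs whether $\gamma^*\ge\gamma_0$.*

*(ii) As a function of these rates, $\gamma^*$ is not definable by a first-order formula over $(\mathbb R,+,\times,<,\exp)$, even with real constants.*

*Proof:* Take a nonrecursive $\mathcal H$. Part (i) is immediate. By Wilkie's theorem [15], every subset of $\mathbb R$ definable in this structure is a finite union of points and intervals. If $\gamma^*$ were definable, the set $\{\xi:\gamma^*<\gamma_0\}$ would contain either almost all or only finitely many of the points $1/(2^j+1)$. Then $\mathcal H$ would be recursive. ∎

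Part (ii) covers every quantity defined through finitely many linear programs, including $\sigma_M^L$ and $\sigma_M^U$. Each such quantity differs from $\gamma^*$ on infinitely many of the networks $\mathcal N_j$.

## IV. A PROGRAM FOR VIRTUAL QUEUES

### A. The Program

By Minsky's theorem [16], there is a counter machine that, started with $2^j$ in its first counter and zero in the others, halts exactly when $j\in\mathcal H$. We may assume that it empties its counters before halting. We encode a configuration *at scale* $a\ge0$ by the vector $\mathbf x$ that lists $a$ times the indicator of the state and $a$ times the counters.

Define a map $G$ on all nonnegative vectors, forming the new state entries from the following contributions. If state $q$ increments counter $i$, add $x_q$ to the successor state and to the counter. If $q$ tests and decrements counter $i$, let $t=\min(x_q,x_i)$. Add $t$ to the nonzero branch, add $x_q-t$ to the zero branch, and subtract $t$ from the counter. Truncate the counters at zero, and discard $x_{\rm halt}$.

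The map $G$ performs one machine step at every scale. Fix an integer $d$ such that $F=2^{-d}G$ has Lipschitz constant at most $1/2$ in the $\ell_1$ norm. Let $\mathbf x^0$ encode the initial configuration at scale $2^{-j}$. Its two nonzero entries are $2^{-j}$ and $1$.

The program has a nonnegative state $(\mathbf x,E,U)$. The timer $U$ restarts the machine after it halts, and $E$ bounds the damage done by an improper restart. One step, with a *unit* $\ell>0$, computes

$$\begin{aligned}
\beta&=\min\{\ell,(5U-3\ell)^+\}, & \mathbf x'&=F(\mathbf x)+\min(\ell\mathbf x^0,\beta),\\
U'&=(2U-3\beta)^++x_{\rm halt}, & E'&=\min\{E+2\beta,\ \|F(\mathbf x)\|_1+2(\ell-\beta)\},
\end{aligned}\tag{3}$$

and *outputs* $(x_{\rm halt}-E)^+$. The minimum in $\mathbf x'$ is taken entrywise.

**Lemma 1.** *(a) Let $j\notin\mathcal H$. Let $\mathcal C$ be the set of reachable configurations at all scales, and let $\Delta=(\operatorname{dist}_1(\mathbf x,\mathcal C)-E)^+$. For every state and unit, the output is at most $\Delta$, and $\Delta'\le\Delta/2$.*

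*(b) Suppose the machine halts after $t$ steps, and put $a_j=2^{-j-dt}$ and $P=t+j+dt+2$. Let the units increase by less than $1\%$ in any $P+1$ steps, and let $\ell'$ be the unit preceding the first step. Then $P$ steps take $(\ell'\mathbf x^0,0,0)$ to $(\ell\mathbf x^0,0,0)$, where $\ell$ is the last unit, and the total output is $a_j\ell'$. A sufficiently small initial error tends to zero over successive cycles.*

*Proof:* (a) The entry $x_{\rm halt}$ vanishes on $\mathcal C$, which bounds the output. Since $F(\mathcal C)\subset\mathcal C$ and $\ell\mathbf x^0\in\mathcal C$,

$$\operatorname{dist}_1(\mathbf x',\mathcal C)\le\min\{\tfrac12\operatorname{dist}_1(\mathbf x,\mathcal C)+2\beta,\ \|F(\mathbf x)\|_1+2(\ell-\beta)\}.$$

Comparison with $E'$ gives $\Delta'\le\Delta/2$.

(b) After $t+1$ steps the state is $(0,0,a_j\ell')$. The timer then doubles $j+dt$ times with $\beta=0$. The next step has $\beta=\ell$ and restarts the machine. Small errors do not change these values of $\beta$, so the error in $\mathbf x$ is at least halved in every step. At each restart, the errors in $E$ and $U$ are reset to at most the error in $\mathbf x$. ∎

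### B. Registers

Write (3) as a computation in $L\ge4$ layers, indexed modulo $L$, with $(\mathbf x,E,U)$ in layer $0$. Every entry is a nonnegative rational combination of entries $y$ and differences $(y-y')^+$ from the previous layer. Minima are available because $\min(y,y')=(y-(y-y')^+)^+$. The output is an entry of some layer $i^*\ne0$.

Layer $1$ has two additional entries, $\ell$ and $2^{-j}m\ell$. The second is used only with the coefficient $1/m$. Here the integer $m$ is a multiple of all the other denominators. We require $m\ge10^4\max(L,K)$, where $K\ell$ bounds all entries except $2^{-j}m\ell$ in the runs of Lemma 1(b). The bound $K$ does not depend on $j$.

The layers are stored in *registers*, which are real variables that behave like queues. Register $y$ has a signal $u_y$, equal to $1$ if $y>0$, equal to $0$ if $y<0$, and arbitrary if $y=0$. In a virtual time $\theta$, the registers are meant to obey

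$$\frac{dy}{d\theta}=I_y-\nu_yu_y-3\hat u\,\mathbf 1\{y=y_0\}. \tag{4}$$

Here $\hat u$ is the signal of $y_0-\Theta$ for a threshold $\Theta>0$. The drain rate $\nu_y$ is $1$, except that $\nu_{y_p}=1-\xi$. The inputs $I_y$ are listed in Table I, in which $s_i=u_{y_i}\prod_{l\ne i,i+1}(1-u_{y_l})$ indicates *stage* $i$.

| Register | Input $I_y$ |
|---|---|
| Clock $y_i$, $1\le i<L$ | $2s_{i-1}$ |
| Clock $y_0$ | $3s_{L-1}$ |
| Data register for an entry of layer $i$ | $1-s_i+s_{i-1}\Gamma_y$ |
| Register $y_p$ for the entry $2^{-j}m\ell$ | $s_0$ |
| Output register $y_o$ | $s_{i^*}$ times the signal of the output entry |
| Watchdog $y_w$ | $(1+1/m)(1-\hat u)$ |

Table I: The registers and their inputs.

For the entry $\ell$, we set $\Gamma_y=1/m$. For the other entries, $\Gamma_y$ is the defining formula with each $y'$ replaced by $u_{y'}$ and each $(y'-y'')^+$ replaced by $u_{y'}(1-u_{y''})$. Every $mI_y$ is an integer, and no input depends on the signal of its own register.

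The intended operation is as follows. In stage $i$, the clock $y_i$ drains into $y_{i+1}$. Each register of layer $i$ signals for a time equal to its content, so layer $i+1$ accumulates the correct values. If stage $0$ lasts $m\ell$, then $y_p$ accumulates $\xi m\ell$, and it signals in stage $1$ for the time $\xi m\ell/(1-\xi)=2^{-j}m\ell$. The watchdog grows without bound unless $y_0$ keeps reaching $\Theta$.

## V. CONSTRUCTION OF THE NETWORK

The network consists of a *circuit*, which realizes (4), and a *frame*, which divides the time slots among *phases*. Each phase makes available a set of circuit edges, called its *menu*. The only conflicts are those within pairs and those listed below. Choose $j_0$ so that $m\xi\le1$, and fix an integer $M\ge6m$ that exceeds every value of $mI_y$.

### A. The Circuit

The circuit has four kinds of edges: rails, hubs, gates and ruler edges.

*Rails and hubs.* Each register $y$ has two rails $y^+$ and $y^-$, and its value is $y=(z_{y^+}-z_{y^-})/(2m)$. There is one further rail $e^*$, called the *prize*.

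Each register has a hub $k_y$, which forms a pair with each of its two rails. In both pairs, the rail has share $\alpha=m\nu_y/N_y$ and the hub has share $1-\alpha/4$. Here $N_y\ge M$ is the number of phases that read $u_y$.

A hub $\hat k$ is paired in the same way with the rails of $y_0$, with $\alpha=3m/M$, except that its own share with $y_0^+$ is lowered by $\alpha/1000$. A last hub $k'$ is paired only with $y_p^-$, with $\alpha=(1+m\xi)/4$.

*Logic phases.* A logic phase reads some signals and decides which of some target rails to serve. Its menu contains the target rails, the hub and both rails of each signal read, and one new *gate* for each possible vector of signal values. The hub for $\hat u$ is $\hat k$.

A gate conflicts with $y^-$ if its vector has the value $1$ for that signal, and with $y^+$ otherwise. It also conflicts with the target rails that are not to be served for its vector. All gates in the network conflict with one another.

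Each register $y$ is the target of $M$ logic phases. The $i$th of them serves $y^-$ if $i\le mI_y$, and serves $y^+$ otherwise. For the watchdog, these phases read only $\hat u$. For any other $y$, they read all $u_{y'}$ with $y'\ne y$. One more logic phase, the *prize phase*, reads $u_{y_o}$ and serves $e^*$ exactly when this signal is $0$.

*Check phases.* A *ruler* is a pair $\{l,l'\}$ of new edges with equal shares. A check $J\succeq J'$ is a phase with menu $J\cup J'$, in which every edge of $J$ conflicts with every edge of $J'$. Table II lists the checks. Each row uses a separate ruler for every choice of the rail $x$, gate $g$ and hub $k$ that appear in it.

| Shares | Checks | Purpose |
|---|---|---|
| $0.55$ | $l\succeq x,\ \ l'\succeq x,\ \ g\succeq\{l,l'\}$ | $w_g\ge1.1w_x$ |
| $0.55$ | $l\succeq g,\ \ l'\succeq g,\ \ k\succeq\{l,l'\}$ | $w_k\ge1.1w_g$ |
| $0.95$ | $x\succeq l,\ \ x\succeq l',\ \ \{l,l'\}\succeq k$ | $w_k\le1.9w_x$ |
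| $0.95$ | $l\succeq k,\ \ l'\succeq k$ | $V\ge1.9w_k$ |

Table II: The rulers and their checks.

A check *holds* if the heaviest link in $J$ weighs at least as much as every link in $J'$. If all checks in a row hold, so does the inequality in its last column.

*Other working phases.* Four phases have the menu $\{k',y_p^-\}$. Some *balancing phases* have the set of all gates as their menu. Their number exceeds the number of gates times the number of logic and check phases. Finally, there are *padding phases*, whose menu is a single rail.

The *intended* service is the one just described for a logic phase, a link of $J$ for a check, the pair for $\{k',y_p^-\}$, a heaviest gate for a balancing phase, and the rail for a padding phase. We choose the padding so that running every working phase once gives

$$R\pm m\,(\nu_yu_y+3\hat u\,\mathbf 1\{y=y_0\}-I_y)\ \text{ to }y^\pm,\qquad R-u_{y_o}\ \text{ to }e^*, \tag{5}$$

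where $R$ is a multiple of $9$. This is possible because the constant terms are integers independent of $\xi$. For $y_p^-$, the hub $k'$ supplies the missing $m\xi$.

### B. The Frame

We add *idle* phases with empty menus. These are one *alarm phase* for each check, and a number of *spare* phases. The number of spare phases exceeds twice the total size of all menus by at least two. It is chosen so that the number $P_I$ of idle phases satisfies $R+0.9P_I=0.9n^2$ for an integer $n\ge10$. We also add a phase $\phi_0$ with an empty menu, and a *bonus phase* $\phi^*$ that is intended to serve its menu $\{e^*\}$.

Each phase $\phi$ has a pair $(h_\phi,h'_\phi)$ with capacities $(100,1)$ and shares $(0.9,0.9)$. The one exception is that $h_{\phi^*}=h_{\phi_0}$, and this edge has share $0.9(1-\kappa)$ in the bonus pair. Let $H$ be the set of all $h_\phi$. The *alarm edge* of a check is the edge $h$ of its alarm phase.

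The *ballast* consists of $N$ pairs $(a_i,b_i)$ with capacities $(n,1)$ and shares

$$\alpha_0=1/(n^2+\tfrac12),\qquad \alpha_1=n^2\alpha_0.$$

Let $A=\{a_i\}$ and $B=\{b_i\}$. Phase pairs and ballast pairs are both called *frame pairs*. The frame has the following conflicts.

1. The edges of $A$ conflict with all edges outside $A\cup H$. The edges of $B$ conflict with all edges of $A\cup H$.
2. Every $h$ conflicts with every $h'$, except that the alarm edge of a check $\phi$ is compatible with $h'_\phi$. The partner of that alarm edge conflicts with $h'_\phi$.
3. The edges $h'$ of idle phases conflict with one another and with all rails. Those of alarm phases conflict with the whole circuit.
4. Within the circuit, the alarm edge of $J\succeq J'$ conflicts exactly with $J$. Any other $h$ conflicts with the circuit edges that lie in none of its menus. Finally, $h'_{\phi_0}$ conflicts with $e^*$.

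A ballast pair is therefore compatible with no other edge. A phase pair is compatible exactly with its menu and, for a check, with its alarm edge.

The rails of clock registers have speed $v_1$, and the other register rails have speed $10^4v_1$. All remaining circuit edges have speed $v_2$, except that one edge of each ruler has speed $10^{-4}v_2$. We define

$$\Theta=\frac{w_{\hat k}}{2000\,m\,v_1},\qquad f_0=\frac1{|H|+0.9N/\alpha_0},\qquad \gamma_0=0.9f_0(1+n^2).$$

The remaining parameters are chosen in the appendices, in the order $N$ (large), then $v_1$, $v_2$ and $\kappa$ (small). None depends on $j$. We take $v_1$ and $v_2$ to be squares of rationals, and $\kappa$ to be rational.

Call a state *ordered* if no edge of $H$ is empty and, for all rails $x$, gates $g$ and hubs $k$,

$$V/20<w_x<w_g<w_k<\min(2w_x,\ 0.6V). \tag{6}$$

**Lemma 2.** *Let a greedy schedule contain the pair of a phase, and no alarm edge as a single link.*

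*(a) If the phase is a check $J\succeq J'$, then the check holds, and a link of $J$ at least as heavy as the alarm edge is selected.*

*(b) If the state is ordered, the schedule gives the intended service, for signal values consistent with the registers.*

*Proof:* (a) Only a link of $J$ can remove the alarm edge. When this link is selected, all of $J'$ is still available.

(b) By (6), a hub weighs less than each of its pairs, and more than all gates and rails. In a logic phase, each hub is therefore paired with a rail before any gate is considered. The hub $k_y$ takes the heavier rail. The hub $\hat k$ takes $y_0^+$ or $y_0^-$ according to the sign of $w_{y_0^+}-w_{y_0^-}-w_{\hat k}/1000$, which is the sign of $y_0-\Theta$. Exactly one gate remains. It is selected next, followed by the target rail that it allows. The other phases are immediate. ∎

*Remark.* The pairs join the edges into paths of at most four edges and one cycle of four edges. They can thus be realized by letting consecutive edges share a transmitter (BC) and a receiver (MAC) alternately. Every pair also satisfies $c_{ef}+c_{fe}<\max(c_e,c_f)$. Multiplying all rates by a large constant does not change $\gamma^*$, and it makes such rates achievable on the Gaussian MAC and BC with capacities $c_e,c_f$ [17]. We do not claim that the rates lie on the boundaries of these Gaussian regions.

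## VI. CONCLUSIONS

We showed that two-user links change the nature of greedy scheduling. With point-to-point links, the efficiency ratio is given by a static pooling condition. With fixed-rate MAC and BC links and general interference sets, comparing it with a rational threshold is undecidable on one topology, and no first-order formula in the rates describes it.

Our threshold is less than one, and the gap below it can be extremely small. We therefore do not settle whether throughput optimality of MGMW is decidable, or whether $\gamma^*$ can be approximated to a given precision. The construction also does not cover node exclusive interference, or variable rate MGMW on strictly convex regions.

# APPENDIX A

## PROOF OF THEOREM 1

Fix $j\notin\mathcal H$ and $\lambda\in\gamma\Lambda$ with $\gamma<\gamma_0$. Consider a fluid solution with $V>0$ on $[0,T]$, and let $\bar V=\max_{[0,T]}V$. The constants $C$, $c>0$ and those in $O(\cdot)$ depend only on parameters already chosen. They never depend on $j$, $\lambda$, $\kappa$ or the solution. We use one more small parameter, $\pi$, chosen after $v_2$ and before $\kappa\le\pi$.

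### A. Prices

Give each register rail the price $\pi$, and give $e^*$ the price $\kappa$. Let $\Pi$ be the sum of these prices. Give the edge $h'$ of each idle phase the price $\Pi$. All other circuit edges and edges $h'$ have price zero. A schedule has price $p(S)=\sum_ep_er_e(S)$.

The intended schedules of a phase all have the same price, except that withholding $e^*$ in the prize phase lowers it by $\kappa$. Choose $p_h$, for $h\in H$, to make this common price equal to $1$. This choice is consistent for $\phi_0$ and $\phi^*$, and $p_h=10/9-O(\pi)\ge1.1$. Finally, give the edges of $A$ and $B$ the prices determined by

$$\alpha_0p_A+\alpha_1p_B=1,\qquad Np_A+\sum_{h\in H}p_h=Np_B+\Pi=:Z.$$

Then $p_A$ and $p_B$ equal $\bar p+O(1/N)$, where $\bar p=1/(\alpha_0+\alpha_1)$.

**Lemma 3.** *We have $Z=1/\gamma_0$ and $\epsilon:=1-\langle p,\rho\rangle>0$. The loads of any two edges of $A\cup H$ differ by at most $2\epsilon$. The loads of the two rails of a register differ by at most $\epsilon/\pi$.*

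*Proof:* Run each phase except $\phi^*$ with frequency $f_0$, never withholding $e^*$, and run each ballast pair with frequency $0.9f_0/\alpha_0$. The frequencies sum to one, so the mean price is $1$. Summing the price over edges instead, and using (5), gives

$$1=0.9f_0Z+0.9f_0n^2Np_B+(R+0.9P_I)f_0\Pi=\gamma_0Z.$$

A schedule with a single link from $A$ lies within $A\cup H$. A schedule with a single link from $B$ avoids $A\cup H$, and its priced edges outside $B$ are either rails or one idle $h'$. Every other schedule has price at most $Z-1$ when $N$ is large. Hence $p(S)\le Z$. Moreover, $Z-p(S)\ge p_0|r_e(S)-r_f(S)|$, with $p_0=1/2$ for $e,f\in A\cup H$ and $p_0=\pi$ for two register rails.

Write $\rho\le\bar r=\sum_St_Sr(S)$ with $t_S\ge0$ and $\sum_S t_S=\gamma$. Then

$$\epsilon=(1-\gamma/\gamma_0)+\sum_St_S(Z-p(S))+\langle p,\bar r-\rho\rangle .$$

Thus $\epsilon>0$ and $\epsilon\ge p_0|\rho_e-\rho_f|$. ∎

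### B. A Lyapunov Function

Define

$$\Phi=\langle p,z\rangle,\qquad \mu=\frac{\bar pN(1+\alpha_1)}{2\alpha_1},\qquad \Psi=\max(\Phi,\mu V).$$

Call a greedy schedule *regular* at time $t$ if $\Phi>\mu V$, the schedule contains a frame pair of positive weight, and it contains no nonempty edge of $H$ as a single link. Let $f_{\rm irr}$ be the fraction of irregular schedules. Let $f^*$ be the fraction of regular schedules of the prize phase that withhold $e^*$. The *defect rate* and the total defect are

$$\delta_0=\epsilon+\sum_{e:z_e=0}p_e\rho_e+f_{\rm irr},\qquad D_0=\int_0^T\delta_0\,dt .$$

**Lemma 4.** *We have $\mu V\le\Psi\le1.01\mu V$. If $\Phi>\mu V$, some edge of $B$ weighs at least $0.99V$. For almost every $t$,*

$$\dot\Psi\le-c\,\delta_0+\zeta,\qquad|\dot\Psi|\le C\delta_0+\zeta, \tag{7}$$

*where $\zeta=\kappa f^*$ in ordered states and $\zeta=C\pi$ in other states.*

*Proof:* The $i$th ballast pair has weight $W_i=\alpha_1(z_{a_i}+z_{b_i})$. For $\pi$ and $\kappa$ small relative to the speeds, we obtain

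$$\Phi=\frac{\bar p}{\alpha_1}\Big(\sum_iW_i+O(V)\Big), \tag{8}$$

uniformly in $N$. Since $\alpha_1>0.99$, this proves the first claim for large $N$.

*Case 1: $\Phi\le\mu V$.* By (8), the set $\mathcal T$ of ballast pairs of weight $V$ has at most $N(1+\alpha_1)/2+O(1)$ elements. Almost everywhere, all links of weight $V$ have derivative $\dot V$. Write $\dot V^-=\max(-\dot V,0)$. A pair $i\in\mathcal T$ is therefore selected for a fraction of time at most $\bar p(\rho_{a_i}+\rho_{b_i})+C\dot V^-$.

The loads on $\mathcal T$ sum to at most $\gamma_0(|\mathcal T|+1)$, and $\bar p\gamma_0=1/N+O(1/N^2)$. So the pairs in $\mathcal T$ are selected for a total fraction at most $(1+\alpha_1)/2+O(1/N)+C\dot V^-$.

Every load is at most $\gamma_0$. In the same way, any other link of weight $V$ is selected for a fraction at most $\gamma_0/\alpha_{\min}+C\dot V^-$, where $\alpha_{\min}$ is the smallest share. A greedy schedule with one single link from $A$ contains all of $A$, and likewise for $B$. The number of links that we need to count is thus independent of $N$.

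Every greedy schedule contains a link of weight $V$. Hence

$$1\le(1+\alpha_1)/2+O(1/N)+C\dot V^-,$$

where the term $O(1/N)$ does not depend on the speeds. For large $N$, this gives $\dot V\le-c$. Since $1\le\delta_0\le3$ and $\dot\Psi=\mu\dot V$ in this case, (7) follows.

*Case 2: $\Phi>\mu V$.* By (8), at least $N/3$ ballast pairs have $W_i>\alpha_1V$. Both edges of such a pair are nonempty, and $w_{b_i}>(1-n^{-2})V$. By (2),

$$\dot\Phi=1-\epsilon-\sum_{e:z_e=0}p_e\rho_e-\sum_Sf_S\,\tilde p(S),$$

where $\tilde p(S)$ is the price of $S$ on the nonempty edges. A regular schedule has $\tilde p(S)=1+O(\pi)$. In an ordered state, Lemma 2 shows that this value is exactly $1$, or $1-\kappa$ if $e^*$ is withheld in the prize phase.

It remains to show that an irregular schedule has $\tilde p(S)\ge1.1$. This is clear if it contains a nonempty single link from $H$, or all nonempty edges of $B$ as single links. Otherwise, some nonempty edge of $B$ is removed by a link of positive weight that meets $A\cup H$. This link is not a frame pair, because the schedule is irregular. So it is a single link from $A$, and then the schedule contains all of $A$. ∎

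### C. The State Is Usually Ordered

We use the following decomposition twice. Given a rate $\delta\geq0$ and constants $\tau,\eta$, cut $[0,T]$ into *blocks* by setting $t_{i+1}=t_i+\tau V(t_i)$. A block is *good* if it is complete and the integral of $\delta$ over it is at most $\eta V(t_i)$. The remaining blocks have total length at most

$$(\tau/\eta)\int_0^T\delta\,dt+\tau\bar V. \tag{9}$$

**Lemma 5.** *The state is not ordered for a total time at most $C(D_0+\bar V)$, with $C$ independent of $\pi$. Moreover, there is a constant $c_1>0$ such that either $\rho_h\ge c_1$ for all $h\in H$, or $T\le C(D_0+\bar V)$.*

*Proof:* Use blocks for $\delta_0$, with $\tau_1$ large and $\eta_1$ small. Consider a good block with initial value $V_0$. By Lemma 4, $V$ stays within $10\%$ of $V_0$ when $\eta_1$ and $\pi$ are small.

Every regular schedule gives a nonempty edge of $A\cup H$ a service of at least $\alpha_0$. By Lemma 3, the total work on $A\cup H$ has derivative at most $C\min_H\rho_h+C\delta_0-\alpha_0$. This work is initially at most $CV_0$. For large $\tau_1$, we conclude that $\min_H\rho_h\ge c_1$. If this inequality fails, no block is good, and (9) proves both claims.

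Suppose now that $\min_H\rho_h\ge c_1$. The time during which some edge of $H$ is empty is then at most $\int\delta_0/c_1$. For large $\tau_1$, each $h$ must receive service at least $V_0$ in each half of a good block. So each check phase and each alarm phase is used regularly in each half, at a time when no edge of $H$ is empty. This choice of $\tau_1$ does not depend on $v_1$ or $v_2$.

When a phase pair of weight $W$ is used regularly, it removes the heaviest edge of $B$, so $W\ge0.99V$. For an alarm phase, $w_{h'}\le W=0.9(w_h+w_{h'})$, which gives $w_h\ge W/9\geq 0.099V_0$. Below this level, only irregular schedules can reduce $w_h$. Hence every alarm edge weighs at least $V_0/11$ throughout the second half.

By Lemma 2(a), each check holds at some time in the second half. Each rail is the set $J$ of some check, so it weighs at least $V_0/11$ at some such time. Circuit weights change by at most $Cv_1\tau_1V_0$ over the block. For small $v_1$, the margins in Table II therefore give (6) on the whole block. Together with (9), this proves the lemma. ∎

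### D. The Register Equations

Let $\mathcal P$ be the set of phases whose intended schedules serve a register rail. For $\phi\in\mathcal P$, let $f_\phi$ be the fraction of regular schedules of $\phi$ when the state is ordered, and zero otherwise. Define the virtual time by $\dot\theta=|\mathcal P|^{-1}\sum_{\mathcal P}f_\phi$.

Let $\epsilon'$ be the largest difference in load between the two rails of a register, or between two frame edges of phases in $\mathcal P$. Put

$$\delta_1=\delta_0+\epsilon'+\mathbf 1\{\text{not ordered}\},\qquad\delta_2=\delta_1+\sum_{\phi\in\mathcal P}|f_\phi-\dot\theta|.$$

**Lemma 6.** *We have $\int_0^T\delta_2\,dt\le C(D_0+\bar V)$, where $C$ may depend on $\pi$.*

*Proof:* For $\phi\in\mathcal P$, regular schedules serve $h_\phi$ and $h'_\phi$ equally. Integrating (2) gives $|\rho_{h_\phi}-\rho_{h'_\phi}|T\le C(D_0+\bar V)$. Together with Lemmas 3 and 5, this bounds $\int\delta_1$.

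The weights of the pairs in $\mathcal P$ satisfy $\dot W_\phi=b-af_\phi+O(\delta_1)$, with $a=0.81(10^4+1)$ and a common value $b$. If $f_\phi>0$, the other links of the schedule weigh less than $V$ by (6), so $W_\phi=V$.

Let $\Omega=\max_{\mathcal P}W_\phi-\min_{\mathcal P}W_\phi$. Almost everywhere on $\{\Omega=0\}$, the derivatives $\dot W_\phi$ agree, so $f_\phi=\dot\theta+O(\delta_1)$. On $\{\Omega>0\}$, only the maximizers have $f_\phi>0$, so $\dot\Omega\le C\delta_1-a\dot\theta$. The integral of $\dot\theta$ over this second set is thus at most $C(\int\delta_1+\bar V)$. ∎

By Lemma 2 and (5), every register satisfies

$$dy=\big(\bar I_y-\nu_y\bar u_y-3\bar{\hat u}\,\mathbf 1\{y=y_0\}\big)\,d\theta+O(\delta_2)\,dt. \tag{10}$$

A bar denotes an average, taken first over the regular schedules of each phase, and then uniformly over the phases that write the input or read the signal. At a tie, different phases may read different values. However, an integral bound on $\bar u_y$ or on $1-\bar u_y$ holds, up to a constant factor, in each reading phase separately.

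### E. The Prize Is Rarely Withheld

**Lemma 7.** *We have $\int_0^Tf^*\,dt\le C(D_0+\bar V)$.*

*Proof:* By Lemma 5, we may assume that $\rho_h\ge c_1$ on $H$. Equation (10) for $y_o$ gives

$$\int f^*dt\le C\Big(\int\bar I_{y_o}\,d\theta+\int\delta_2\,dt+\bar V\Big).$$

It therefore suffices to bound the total input to $y_o$.

*Step 1: Long blocks.* Use blocks for $\delta_2$, with a large $\tau_2$ chosen after $v_1$, and a small $\eta_2$. On a good block, $V$ stays within $10\%$ of its initial value $V_0$ when $\kappa$ is small. Each $h$ must be served, so each third of the block has virtual length at least $(c\tau_2-C)V_0$. We can make this an arbitrarily large multiple of $\Theta$.

Choose $v_2$ so that $\Theta$ varies by less than $0.1\%$ on a good block. Every time in the block is within $\eta_2V_0$ of an ordered time. By (6), $\Theta$ is comparable to $V_0$, the clocks satisfy $|y|\le1000\Theta$, and all other registers satisfy $|y|\le\Theta/10$.

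Below, lengths are measured in virtual time. The symbol $D$ denotes the integral of $\delta_2$ over the interval under discussion, which meets a bounded number of good blocks. We take $\eta_2$ small enough that every term $O(D)$ is negligible compared with $\Theta$. A signal or input has a stated value *up to $O(D)$* if the integral of its deviation is $O(D)$.

*Step 2: One register.* Equation (10) has three consequences on an interval starting at a time $t_0$.

(R1) We always have $y\ge\min(y(t_0),0)-O(D)$, because the signals vanish while $y<0$.

(R2) Suppose the input is zero up to $O(D)$. Then $y\le y(t_0)+O(D)$. Integrating until the last time that $y\ge0$ gives $\nu_y\int\bar u_y\,d\theta\le y(t_0)^++O(D)$. If $y\ne y_0$, the register stays positive for a length at least $y(t_0)^+/\nu_y-O(D)$. Up to $O(D)$, its signal is then $1$ for the initial length $y(t_0)^+/\nu_y$ and $0$ afterwards, and it settles at $\min(y(t_0),0)+O(D)$.

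(R3) Suppose $y\ne y_0$, and the input is at least $\nu_y$ up to $O(D)$. A negative value rises at rate at least $\nu_y$, apart from a total error $O(D)$. If $y(t_0)\ge-O(D)$, integrating until the last time that $y\le0$ gives $\int(1-\bar u_y)\,d\theta=O(D)$. In that case, $y$ increases by $\int(\bar I_y-\nu_y)\,d\theta+O(D)$.

*Step 3: The clock starts.* Consider the first block in a maximal run of good blocks. The watchdog is bounded, so on an interval of length $\theta'$ we have $\int\bar{\hat u}\,d\theta\ge\theta'/(m+1)-O(\Theta)$. The clocks are also bounded, and $\bar I_{y_{i+1}}\le C\bar u_{y_i}$. Going backwards around the ring from $y_0$, we find that $\int\bar u_{y_i}\,d\theta\ge c\theta'-O(\Theta)$ for every $i$. Each clock is therefore nonnegative at some time in the first third of the block. By (R1), it stays above $-O(D)$ afterwards.

If two nonadjacent clocks are positive, all $s_i$ vanish, and both clocks drain. After the first third, the minimum of any two nonadjacent clocks is thus $O(D)$.

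The watchdog bound also gives a time in the second third at which $y_0\ge\Theta$. At that time all other clocks are $O(D)$, except possibly one of $y_1$ and $y_{L-1}$. While $y_0>0$, the clock $y_{L-1}$ has no input. If it is $O(D)$, it becomes nonpositive within a length $O(D)$. Otherwise $y_1=O(D)$, and (R2) gives $s_{L-1}=1$ up to $O(D)$ while $y_{L-1}$ drains. This input holds $y_0$ near $\Theta$. In either case, we reach a time at which

$$y_0\ge0.9\Theta,\qquad y_1\ge-O(D),\qquad y_i=O(D)\ \text{ for }i\ne0,1. \tag{11}$$

*Step 4: The clock keeps running.* From this time on, let stage $i$ last until $y_i$ first reaches zero, and call stages $0,\dots,L-1$ a *revolution*. While $y_i>0$, no clock other than $y_i$ and $y_{i+1}$ can receive input. By (R2), the signals of those other clocks vanish up to $O(D)$. So $s_i=1$ and all other stage indicators vanish, up to $O(D)$.

The length of the stage is at least the minimum of $0.99\Theta$ and the initial value of $y_i$, less $O(D)$. It is at most $C\Theta$. If $i<L-1$, then $y_{i+1}$ gains this length up to $O(D)$, by (R3). In the last stage, $y_0$ rises at rate at least $2$ while it is below $\Theta$, apart from an error $O(D)$. Hence (11) holds again after the revolution.

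By induction, all stages in the run have lengths between $\Theta/2$ and $C\Theta$. Errors do not accumulate, because every clock passes through zero in every revolution.

*Step 5: The program runs.* Each data register is smaller in absolute value than the length of a stage. A register of layer $i$ therefore drains completely in stage $i$, by (R2). In stage $i+1$ its input is $1$, so any negative value is cleared, by (R3). It remains $O(D)$ until stage $i-1$. During that stage it accumulates $\int\Gamma_y\,d\theta$, which by (R2) equals its defining formula up to $O(D)$. In the same way, $y_p$ is cleared in its first revolution, and afterwards it supplies $2^{-j}m\ell+O(D)$.

From the third revolution on, revolution $i$ therefore applies one step of (3) to the positive part of layer $0$, with error $O(D_i)$. Here $m\ell$ is the length of stage $0$, and $D_i$ is the integral of $\delta_2$ over this revolution and the two before it. The input to $y_o$ equals the output of the step up to $O(D_i)$. By Lemma 1(a), this input is at most $\Delta_i+O(D_i)$, and

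$$\Delta_{i+1}\le\Delta_i/2+O(D_i).$$

Summing over $i$, the total input to $y_o$ on the run is at most $C(\int_{\rm run}\delta_2\,dt+V_{\rm start}+V_{\rm end})$. The last two terms cover the start of the run and the final incomplete revolution. Each of them is bounded by a constant times the length of the adjacent bad block, or by $\bar V$ at the ends of $[0,T]$. The input during the bad blocks is also at most a constant times their length. Now (9) and Lemma 6 complete the proof. ∎

### F. Completion of the Proof

Integrating (7) and applying Lemmas 5 and 7, we obtain

$$\Psi(T)-\Psi(0)\le-cD_0+(C_1\pi+C_2\kappa)(D_0+\bar V),$$

where $c$ and $C_1$ do not depend on $\pi$. Choose $\pi$ and then $\kappa$ so small that

$$\Psi(T)+\tfrac c2D_0\le\Psi(0)+\tfrac12\max_{[0,T]}\Psi .$$

This holds for every $T$ before the solution reaches zero, so $\Psi\le2\Psi(0)$ until then. Since $D_0\ge\epsilon T$, the solution reaches zero by time $4\Psi(0)/(c\epsilon)$. Applying the bound $\Psi\le2\Psi(0)$ just after the start of a supposed excursion shows that the solution cannot leave zero. Every fluid limit from a fixed initial state thus vanishes, and $Q(t)/t\to0$ almost surely. □

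# APPENDIX B

## PROOF OF THEOREM 2

When the machine halts, the prize rail is periodically withheld. The service saved in this way pays for time in the bonus phase, which uses its frame edge less efficiently. We first choose the traffic, then find a growing fluid solution, and finally show that the queueing system follows it.

### A. The Arrival Rates

With $a_j$ and $P$ as in Lemma 1(b), put

$$\chi=\frac{a_j}{mLP},\qquad f_1=\frac{f_0}{1+\kappa f_0\chi}<f_0.$$

Give the bonus phase the frequency $\chi f_1$, the phase $\phi_0$ the frequency $(1-(1-\kappa)\chi)f_1$, every other phase the frequency $f_1$, and every ballast pair the frequency $0.9f_1/\alpha_0$. These frequencies form a positive probability vector $f^\circ$.

Let $\bar\rho$ be the mean intended service under $f^\circ$, with the following conventions. The two rails of each register receive equal service. The total service of the gates is divided equally among them. The signals $\hat u$ and $u_{y_o}$ have means $1/(3L)$ and $\chi$. Then every rail, including $e^*$, has load $Rf_1$, and every edge of $A\cup H$ has load $0.9f_1$.

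The following schedules serve $\bar\rho$:

- The set $A\cup H$, for a time $0.9f_1$.
- The set $B$, all rails, and the edges $h'$ of the working and bonus phases, for a time $Rf_1$.
- The set $B$ and $h'_\phi$, for a time $0.9f_1$, for each idle phase $\phi$.

The hubs, gates, ruler edges and $h'_{\phi_0}$ are added one at a time to the schedules of the spare phases, which are numerous enough for this. The total time is $0.9f_1(1+n^2)<\gamma_0$.

Next, define a weight vector $w^\circ$. Rails, gates and hubs have weights $1$, $1.3$ and $1.6$. The ruler edges in the four rows of Table II have weights $1.1$, $1.38$, $0.92$ and $1.8$. The edges of $H$ have weight $0.7$, and the ballast edges have weight $4/(\alpha_0+\alpha_1)$. The weights of the edges $h'$ are chosen so that every frame pair has weight $4$. All other links are then strictly lighter.

Call a state *safe* if, after a common rescaling, its circuit weights are within $1\%$ of $w^\circ$ and its frame weights are sufficiently close to $w^\circ$. A safe state is ordered, and in every check the heaviest link of $J$ outweighs both $J'$ and the alarm edge. So every greedy schedule begins with a heaviest frame pair and gives the intended service.

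Let $z^\circ$ be the work vector corresponding to $w^\circ$, and set $\rho=\bar\rho+\omega z^\circ$. The growth rate $\omega>0$ is small and may depend on $j$. The resulting $\lambda$ lies in $\gamma\Lambda$ for some $\gamma<\gamma_0$.

### B. A Growing Fluid Solution

*The frame.* Let $W$ be the vector of frame pair weights. In safe states, $\dot W=4\omega\mathbf 1+\mathsf G(f^\circ-f)$, where $\mathsf G$ is the Gram matrix of the rate vectors of the frame pairs. These vectors are linearly independent, so $\mathsf G$ is positive definite.

Write $W=\mathsf G\psi+b\mathbf 1$ with $\sum_i\psi_i=0$. Then $\dot\psi=f^\circ-f$. Since $f$ is supported on the maximizers of $W$,

$$\tfrac{d}{dt}\,\tfrac12\psi^{\mathsf T}\mathsf G\psi=\langle W,f^\circ-f\rangle\le-(\min f^\circ)(\max W-\min W)\le-c\|\psi\|.$$

The frame pairs thus become tied within a time proportional to their initial spread. From then on, $f=f^\circ$ and $\dot\theta=f_1$.

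*The gates.* Once $f=f^\circ$, the balancing phases give each heaviest gate more service, on average, than any lighter gate can receive. So the gates also become tied within a time proportional to their spread.

After these two transients, the weights of all frame edges, gates, ruler edges and hubs other than $\hat k$ grow at exactly the rates $\omega w^\circ$. So does the mean weight of the two rails of each register. Equation (10) holds with no error term.

*The clock.* We have $|d\Theta/d\theta|=O(v_2/v_1)+O(\omega)$, which is small. Start a revolution with $y_0$ equal to the current threshold $\Theta_i$ and the other clocks at zero. Every stage then has length $\Theta_i$. In the last stage, $y_0$ reaches the threshold about halfway through, and follows it up to its final value $\Theta_{i+1}$. During this part $\bar{\hat u}$ is close to $2/3$, so the watchdog returns to zero from a height of at most $L\Theta_i/m$.

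The balance of $y_0$ in the last stage gives $\int\bar{\hat u}\,d\theta=(2\Theta_i-\Theta_{i+1})/3$, whereas $\bar\rho$ allows for $\Theta_i/3$. Over the revolution, of real duration $\Delta t=L\Theta_i/f_1$, we therefore have

$$\Delta w_{\hat k}=1.6\,\omega\,\Delta t-\frac{mv_2}{1000}(\Theta_{i+1}-\Theta_i),\qquad\text{that is,}\qquad \Delta w_{\hat k}=\frac{1.6\,\omega\,\Delta t}{1+v_2/(2\cdot10^6v_1)}.$$

Hence $\Theta_{i+1}/\Theta_i$ is a constant $\varrho>1$, and $\varrho\to1$ as $\omega\to0$.

*The program.* Start layer $0$ at $((\Theta_{-1}/m)\mathbf x^0,0,0)$, where $\Theta_{-1}=\Theta_0/\varrho$, and start the remaining registers other than $y_0$ at zero. Each revolution performs one exact step of (3), with unit $\Theta_i/m$. For small $\omega$, Lemma 1(b) applies. After a *cycle* of $P$ revolutions, all registers have been multiplied by $\varrho^P$.

During the cycle, $\int\bar u_{y_o}\,d\theta=a_j\Theta_{-1}/m$, whereas $\bar\rho$ allows for $a_j/m$ times the mean of $\Theta_0,\dots,\Theta_{P-1}$. The difference is at most $\Theta_P-\Theta_0$ in absolute value. The mean growth rate of $w_{e^*}$ over a cycle is therefore $\omega(1+O(v_2/v_1))$, uniformly in $j$.

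Start this solution at time $t=1$. Set $w_{\hat k}(1)$ and $w_{e^*}(1)$ equal to their mean growth rates. Set all the other weights according to $\omega w^\circ$, using the mean weight for the two rails of a register. We check that the solution stays safe.

The weights of $\hat k$ and $e^*$ deviate from linear growth by $O(v_2\Theta)=O(v_2/v_1)\,\omega t$, uniformly in $j$. The clocks stay below $2\Theta$. By the choice of $m$, the other registers stay below $2\cdot10^{-4}\Theta$. The two rails of a register thus differ in weight by at most $w_{\hat k}/500$. For small $v_2$, all circuit weights stay strictly within the tolerance of $1\%$.

We have obtained a safe fluid solution with $z(\varrho^Pt)=\varrho^Pz(t)$. Let $z^*=z(1)$.

*Attraction.* Consider any fluid solution with $\|z(1)-z^*\|\le\varepsilon$, where $\varepsilon$ is small. From here on, constants may depend on $j$ and $\omega$. The transients of the frame and the gates last for a time $O(\varepsilon)$. After two revolutions, the clock and the clearing of the layers are exact, and the program state has an error $O(\varepsilon)$. By Lemma 1(b), this error tends to zero.

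The growth rates over a cycle therefore stay within $O(\varepsilon)$ of those above, and converge to them. So the solution stays safe, $\|z(t)\|\ge2c_2t$ for a constant $c_2>0$, and $z(t_i)/t_i\to z^*$ along the starting times $t_i$ of the cycles.

### C. The Queueing System

Let $\mathcal A(t)$ denote the cumulative arrivals. We claim that there is a constant $K_0$ with the following property. Suppose that $t\ge K_0$, that $\|z(t)/t-z^*\|\le\varepsilon$, and that

$$\|\mathcal A(t')-\mathcal A(t)-\lambda(t'-t)\|\le t'/K_0\quad\text{for all }t'\ge t. \tag{12}$$

Then there is a $t'\in[2t,K_0t]$ with $\|z(t')/t'-z^*\|\le\varepsilon$, and $\|z(s)\|\ge c_2s$ for all $s\in[t,t']$.

Otherwise, take a sequence of counterexamples with $K_0\to\infty$, and rescale each by its value of $t$. A subsequence converges to a fluid solution on $[1,\infty)$ that starts within $\varepsilon$ of $z^*$. By the attraction property, this solution stays above $2c_2s$ and has $\|z(s)/s-z^*\|<\varepsilon/2$ at some $s>2$. This contradicts the choice of the counterexamples.

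Number the slots from a large time $t_0$, and start the system at $z(t_0)=t_0z^*$. By the strong law of large numbers, the probability that (12) holds for all $t\ge t_0$ tends to one as $t_0\to\infty$. On this event the claim applies repeatedly, and $\|z(t)\|\ge c_2t$ for all $t\ge t_0$. □
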